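# THE SWITCHING-TIME OVERHEAD OF MODE INSERTION IN SWITCHED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper bounds what can be gained by redesigning the mode-insertion algorithm for switched systems with $q$ modes. The algorithm adds two switching times per iteration and removes none. Its overhead is the number of switching times, coincident ones included, that it needs to match the best schedule with $n$ switching times, divided by $n$, in the upper limit as $n\to\infty$. Suppose that the timing problems are solved globally. Among insertion rules that learn the cost only by simulating the current mode sequence, the least worst-case overhead is exactly $q-1$ for deterministic rules and $q/2$ for randomized ones. Both values are attained by rules that ignore the system. With complete knowledge of the problem, the least worst-case overhead is still $q/2$ for $q\le4$, and it tends to $8$ as $q\to\infty$. These last lower bounds hold for time-varying linear-quadratic problems. If the schedule is instead improved by short descent steps, then no bound exists, even for two-mode problems of that kind.

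**Keywords:** Switched dynamical systems, optimal control, mode insertion, lower bounds, competitive analysis.

## 1. INTRODUCTION

A switched dynamical system with $q\ge2$ modes has the form

$$\dot x=f_{u(t)}(x),\qquad x(0)=x_0,\qquad t\in[0,T],\tag{1}$$

where the schedule $u$ takes values in $A=\{0,\dots,q-1\}$ and changes its value finitely often. Such models describe power converters, production lines, and controllers that serve several subsystems in turn. The scheduling problem is to minimize

$$J(u)=\int_0^T L(x(t))\,dt.\tag{2}$$

Refs. (Xu and Antsaklis, 2002; Egerstedt *et al.*, 2006) optimized the switching times of a given sequence of modes. Ref. (Axelsson *et al.*, 2005) made the sequence a variable as well; see also (Axelsson *et al.*, 2008). Its algorithm alternates between optimizing the switching times and inserting a mode of zero duration. With $p$ denoting the costate, the inserted mode $g$ and the insertion time $\tau$ are those that attain

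$$\Theta(u)=\inf_{g,\tau}\ p(\tau)^T\big(f_g(x(\tau))-f_{u(\tau)}(x(\tau))\big).\tag{3}$$

The iterates lie in nested spaces whose dimension grows by two per iteration, and the convergence theorem states that $\Theta\to0$. Ref. (Gonzalez *et al.*, 2010) added constraints and continuous inputs, while Refs. (Wardi and Egerstedt, 2011; Caldwell and Murphey, 2016) changed the mode on many intervals at once. Ref. (Sager *et al.*, 2012) bounded the error of rounding a relaxed control on a fine grid. These results do not compare a computed sequence with the best sequence of a given length, and we are not aware of a published lower bound for that comparison.

The comparison matters because the length of the sequence is the dimension of the next timing problem. We therefore ask how many switching times an insertion algorithm must carry before it does as well as the best schedule with $n$ switching times. The upper limit of the ratio of the two numbers is called the *overhead*. There are three answers, according to what may be redesigned.

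1. Suppose that the timing problems are solved globally, and that the insertion rule learns about $L$ only by simulating the current sequence. The optimal worst-case overhead is $q-1$ for deterministic rules and $q/2$ for randomized rules. The optimal rules never look at the problem, so insertion gradients cannot improve these guarantees (Propositions 2.1 and 2.2).
2. Suppose instead that the rule knows the whole problem. For $q\le4$ it still cannot beat the randomized rule in the worst case. For every $q$ it can guarantee $8(1-1/q)$, and the constant $8$ is sharp as $q\to\infty$ (Proposition 2.3).
3. Suppose that the schedule is improved by short descent steps. Then no function of $n$ bounds the number of switching times needed, even if modes may be inserted and removed freely (Proposition 2.4).

The lower bounds in the last two items hold for double integrators with a positive semidefinite, time-varying quadratic cost. Their relaxations are therefore convex.

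Several ideas are borrowed. The criterion is an asymptotic form of the size-competitive ratio of Ref. (Chrobak *et al.*, 2006), which showed that nested solutions of the $k$-median problem lose a factor of exactly $4$. We use its doubling strategy, its device of prescribing the optimal solution of each size, and a ratio argument that it credits to Y. Azar. Here that device has to be realized by one smooth system with finitely many modes, and the form of an insertion costs a further factor approaching $2$. Ref. (Makarychev *et al.*, 2021) observed, for $q=4$, that a given word without repeated adjacent letters fits at rate $q/2$ into a periodic word or into its reverse. Our rule obtains this rate without knowing the word, through a slowed version of the win-stay, lose-shift rule of (Robbins, 1952). Proposition 2.2 uses a resisting oracle in the sense of (Nemirovski and Yudin, 1983), and Proposition 2.4 uses a barrier of the kind surveyed in (Gamarnik, 2021).

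Section 2 formulates the problem and proves the bounds. Section 3 gives two examples, and Section 4 contains the conclusions.

## 2. PROBLEM FORMULATION AND BOUNDS ON THE OVERHEAD

A *problem* consists of the data in Eqs. (1) and (2), subject to the following assumption.

**Assumption 2.1.** The functions $f_a$, $a\in A$, and $L$ are twice continuously differentiable, and there is a constant $K$ such that $\|f_a(x)\|\le K(\|x\|+1)$ for all $x$ and $a$.

Time-dependent data are included by making $t$ a state variable. All the problems constructed below are of class $C^\infty$.

A *word* is a finite sequence of modes, or letters, in which adjacent letters differ. A word $\sigma$ with $|\sigma|$ letters has $N(\sigma)=|\sigma|-1$ switching times. Its schedules are given by $0\le\tau_1\le\dots\le\tau_{N(\sigma)}\le T$, and $V(\sigma)$ denotes the minimum of $J$ over them. We say that $\sigma$ *contains* $w$ if $w$ is a subsequence of $\sigma$. In that case $V(\sigma)\le V(w)$, because durations may vanish. Define

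$$J_n=\min\{V(w):N(w)\le n\}.$$

Since words can be extended, this minimum is attained with $N(w)=n$.

An *insertion* replaces one letter $a$ of a word by $aga$, where $g\ne a$. A *chain* is a sequence $\sigma_0,\sigma_1,\dots$ that starts from a given word, and in which each further word equals its predecessor or arises from it by an insertion. For a chain, set

$$M(n)=\min\{N(\sigma_m):V(\sigma_m)\le J_n\},\tag{4}$$

with $\min\emptyset=\infty$. The *overhead* of the chain is $\limsup_{n\to\infty}M(n)/n$. A lower bound on the overhead applies to every method of optimizing the switching times. An upper bound presupposes that they are optimized globally.

We begin with two rules that ignore the problem. Label the modes so that $\sigma_0$ ends with $0$, and let $S_0=0,S_1,S_2,\dots$ be a walk on the integers with steps $\pm1$. Let $\sigma_m$ consist of $\sigma_0$, then $S_1,\dots,S_m$, and then the monotone path from $S_m$ back to $0$, all read modulo $q$. A step away from $0$ is an insertion, and a step towards $0$ leaves the word unchanged. Hence these words form a chain, and

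$$N(\sigma_m)=N(\sigma_0)+m+|S_m|.\tag{5}$$

**Algorithm 2.1.** Generate the chain from one of the following walks.

*Deterministic version.* The walk sweeps back and forth between $0$ and $q-1$.

*Randomized version.* The walk consists of laps. The $k$th lap has $q$ steps, all in the direction $s_k\in\{-1,1\}$. Set $s_1=1$. Independently of the past, set $s_{k+1}=-s_k$ with probability $k^{-1/4}$, and $s_{k+1}=s_k$ otherwise.

**Proposition 2.1.** On every problem, the deterministic version of Algorithm 2.1 has overhead at most $q-1$, and the randomized version has overhead at most $q/2$ almost surely.

*Proof.* For each $n$ fix a word $w=a_0\dots a_n$ with $V(w)=J_n$. Consecutive sweeps, or laps, share an endpoint. When embedding $w$ we may treat that endpoint as belonging to both, since adjacent letters of $w$ differ and so it cannot be used twice. Every sweep contains every letter, and hence $n+1$ sweeps contain $w$. Eq. (5) gives the first assertion.

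For the second assertion, note that a lap contains all the letters in increasing order if $s_k=1$, and in decreasing order if $s_k=-1$. Put $\xi_i=\operatorname{sign}(a_{i+1}-a_i)$. Assign $a_i$ to lap $k_i$, where $k_0=1$ and

$$k_{i+1}=\begin{cases}k_i,&s_{k_i}=\xi_i,\\ k_i+1,&s_{k_i}\ne\xi_i.\end{cases}$$

Call the second case a *miss*. The letters assigned to one lap are monotone in its direction, so the first $k_n$ laps contain $w$. The sign $r_i=s_{k_i}$ can change only after a miss, and it then does so with probability $k_i^{-1/4}$.

Suppose for the moment that this probability is replaced by a constant $\epsilon$, over a block of at most $\ell$ indices. The means $\mu_i=Er_i$ then satisfy $\mu_{i+1}=(1-\epsilon)\mu_i+\epsilon\xi_i$, and therefore

$$\mu_{i+1}^2-\mu_i^2\le2\epsilon\mu_i\xi_i+4\epsilon^2.$$

Summing over the block shows that, whatever the initial sign, the expected number of misses is

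$$\sum_i\frac{1-\mu_i\xi_i}{2}\le\frac\ell2+\epsilon\ell+\frac1{4\epsilon}.\tag{6}$$

Now take $\ell=\lceil\sqrt n\rceil$, and divide $0,\dots,n-1$ into at most $\ell$ blocks of length at most $\ell$. Consider a block that starts in a lap $k\ge n^{9/10}$, and put $\epsilon=k^{-1/4}$. Since $k\le n+1$, the right-hand side of (6) is $(1/2+o(1))\ell$. Within the block, the true probabilities differ from $\epsilon$ by at most $\ell k^{-5/4}$. The two processes can thus be coupled to agree except with probability $\ell^2k^{-5/4}=O(n^{-1/8})$.

Let $Y_b$ be the number of misses in block $b$ if that block starts in a lap $k\ge n^{9/10}$, and let $Y_b=0$ otherwise. Then $0\le Y_b\le\ell$, the conditional mean of $Y_b$ given the past is at most $(1/2+o(1))\ell$ uniformly, and

$$k_n\le n^{9/10}+\ell+\sum_bY_b.$$

For fixed $\delta>0$ and large $n$, the Azuma–Hoeffding inequality yields

$$\Pr\{k_n>(1/2+\delta)n\}\le\exp\big(-\delta^2n^2/(8\ell^3)\big).$$

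These bounds are summable, so $\limsup k_n/n\le1/2$ almost surely.

It remains to bound the last term of (5). The variables $\Delta_k=s_{k+1}-(1-2k^{-1/4})s_k$ are bounded martingale differences, and

$$2\sum_{k\le n}s_k=\sum_{k\le n}k^{1/4}(s_k-s_{k+1})+\sum_{k\le n}k^{1/4}\Delta_k.$$

The first sum on the right is $O(n^{1/4})$ by summation by parts. The second is $o(n)$ almost surely by the strong law for martingales, since $\sum k^{1/2}/k^2<\infty$. Hence $S_m=o(m)$ almost surely, and Eq. (5) with $m=qk_n$ completes the proof. □

One might hope to do better by using insertion gradients. Call a deterministic rule *simulation-based* if, when choosing $\sigma_{m+1}$, it has access to $L$ only near the states visited by the schedules of $\sigma_m$. It may know the vector fields completely.

Formally, suppose that the rule produces $\sigma_0,\dots,\sigma_{m+1}$ for a cost $L$. Then it must produce the same words for every cost that agrees with $L$ on a neighborhood of those states, the other data being unchanged. A randomized simulation-based rule is a measurable family of such rules, indexed by a random seed. The costs, costates and insertion gradients of all the schedules of $\sigma_m$ are available to these rules, and so the class includes the algorithm of (Axelsson *et al.*, 2005).

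**Proposition 2.2.** For every deterministic simulation-based rule there is a problem in $R^4$ on which its overhead is at least $q-1$. For every randomized simulation-based rule there is a problem in $R^4$ on which its overhead is at least $q/2$ almost surely.

*Proof.* The vector fields will not depend on the rule. For an open interval $I$, let $\phi_I$ be a smooth function of integral $1$ that is positive on $I$ and zero elsewhere.

Enumerate all the words, and give the $i$th word $w$ the label $z_w=2^{-i}$. Choose smooth functions $\zeta_w\ge0$ with disjoint compact supports and with $\zeta_w(z_w)=1$. Let $I_{w,1},\dots,I_{w,|w|}$ be consecutive subintervals of $(1,2)$, and let $E_1,E_2,\dots$ be consecutive subintervals of $(2,3)$. Write $w(k)$ for the $k$th letter of $w$, and $[\,\cdot\,]$ for an indicator. Take $T=4$. The state $(t,z,d,h)$ starts at the origin, and in mode $a$ it obeys

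$$\begin{aligned}
\dot t&=1,\qquad \dot z=\phi_{(0,1)}(t)\,[a=1],\\
\dot d&=\sum_w\alpha_w\zeta_w(z)\sum_{k\le|w|}\phi_{I_{w,k}}(t)\,[a\ne w(k)],\\
\dot h&=\sum_{k\ge1}\beta_k\phi_{E_k}(t)\,[a\ne(k\bmod2)].
\end{aligned}\tag{7}$$

The coefficients are positive, satisfy $\beta_{k+1}\le\beta_k/4$, and are so small that the series converge uniformly with all their derivatives. The values of $z,d,h$ are final from $t=3$ on, and they have three properties.

(a) If $(z,d)=(z_w,0)$, then the word being scheduled contains $w$.

(b) A word with fewer than $k$ letters gives $h\ge\beta_k$. Indeed, its schedules avoid the prescribed mode throughout one of $E_1,\dots,E_k$.

(c) For any $w$ and $k$, some word with at most $|w|+k+2$ letters gives $(z,d)=(z_w,0)$ and $h\le\beta_k/3$. To see this, schedule $01$ on $(0,1)$, then $w$ on $(1,2)$, and then the prescribed modes on $E_1,\dots,E_k$.

Set $k_1=2$, $n_j=k_j^2$ and $k_{j+1}=qn_j$. Let $w$ have $n_j$ letters, and consider the words with fewer than $k_{j+1}$ letters that do not contain $w$. Their final values $(z,d,h)$ form a compact set. By (a) and (b), there is a smooth function $\Psi_w(z,d,h)\in[0,1]$, with bounded derivatives, that equals $1$ near this set and vanishes whenever $(z,d)=(z_w,0)$ or $h\le\beta_{k_{j+1}}/3$.

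Fix $b_j>0$ such that $b_j\|\Psi_w\|_{C^j}\le2^{-j}$ for each of the finitely many words $w$ with $n_j$ letters. Given words $v_1,v_2,\dots$ with $|v_j|=n_j$, define

$$L=\phi_{(3,4)}(t)\sum_{j\ge1}b_j\Psi_{v_j}(z,d,h).\tag{8}$$

Let $L_j$ be obtained from (8) by replacing $\Psi_{v_i}$ by $1$ for all $i\ge j$. It depends only on $v_1,\dots,v_{j-1}$.

Property (c), with $w=v_j$ and $k=k_j$, gives a schedule on which the first $j$ terms of (8) vanish. Thus

$$J_{n_j+k_j+1}\le\sum_{i>j}b_i.\tag{9}$$

On the other hand, suppose that $|\sigma|<k_{j+1}$ and that $\sigma$ does not contain $v_j$. Then $\sigma$ contains no $v_i$ with $i\ge j$. Consequently

$$V(\sigma)\ge\sum_{i\ge j}b_i,\quad\text{and } L=L_j \text{ near all the states visited by } \sigma.\tag{10}$$

Let $\kappa=q-1$ in the deterministic case and $\kappa=q/2$ in the randomized case. Run the rule on $L_j$, and let $\sigma^j$ be the longest word of its chain with fewer than $\kappa n_j$ letters. Such a word exists for all large $j$. Suppose that $\sigma^j$ does not contain $v_j$. By (10), the chains for $L$ and $L_j$ have the same words with fewer than $\kappa n_j$ letters. Then (9) and (10) give, for the cost $L$,

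$$M(n_j+k_j+1)\ge\kappa n_j-1.$$

Since $k_j/n_j\to0$, it suffices to arrange that $\sigma^j$ fails to contain $v_j$ for infinitely many $j$.

For a deterministic rule, choose the $v_j$ successively. Build $v_j$ while matching it in $\sigma^j$ from left to right. At each stage, among the letters different from the previous one, take the one whose next occurrence is latest or does not exist. Each letter advances the match by at least $q-1$ positions, so $n_j$ letters do not fit.

For a randomized rule, choose the $v_j$ independently and uniformly among the words $abab\dots$ with $n_j$ letters, noting that $n_j$ is even. Fix the seed and $v_1,\dots,v_{j-1}$. Some letter occurs fewer than $n_j/2$ times in $\sigma^j$. With probability $2/q$, the word $v_j$ uses that letter and hence is not contained in $\sigma^j$. By the conditional Borel–Cantelli lemma this happens infinitely often almost surely. Fubini's theorem then provides one sequence $(v_j)$ that works for almost every seed. □

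We now allow the chain to be chosen with complete knowledge of the problem. Two lemmas are needed, the first of which counts insertions. For a set $B$ of at least two modes, call a word *$B$-cyclic* if it runs repeatedly through the elements of $B$ in a fixed order.

**Lemma 2.1.** (i) Any word can be made to contain a given word $w$ by at most $1+(1-1/q)|w|$ insertions.

(ii) If a word of a chain contains a $B$-cyclic word $w$, then at least $(1-1/|B|)|w|-|\sigma_0|$ of the preceding insertions have inserted a mode of $B$.

*Proof.* (i) Let $a$ be a most frequent letter of $w$, and let $g_1,g_2,\dots$ be the other letters of $w$ in their order of occurrence. At most one insertion provides a copy of $a$. Inserting the $g_i$ successively turns it into $ag_1ag_2a\cdots a$, which contains $w$.

(ii) Divide the positions of each word of the chain into classes as follows. In $\sigma_0$ all the classes are singletons. An insertion $a\to aga$ puts both copies of $a$ in the class of the original, and opens a new class for $g$. Each class carries one letter. By induction, no two classes interlace: there are no positions $i<j<k<l$ with $i,k$ in one class and $j,l$ in another.

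Restrict the classes to an embedded copy of $w$, with positions numbered $1,\dots,|w|$. Join every two consecutive members $i<j$ of a class by the interval $[i,j]$. Any two of these intervals are nested or have disjoint interiors. Their lengths are multiples of $|B|$, and their left endpoints are distinct.

Remove from each interval $[i,j]$ all the intervals properly contained in it. The remainder contains $(i,i+1)$, and its length is a multiple of $|B|$, hence at least $|B|$. Different remainders overlap only in endpoints, so there are at most $|w|/|B|$ intervals. The number of classes meeting $w$ equals $|w|$ minus the number of intervals. All but at most $|\sigma_0|$ of these classes were opened by inserting a mode of $B$. □

The second lemma prescribes the optimal words. By a *linear-quadratic problem* we mean a problem of the form

$$\dot y=e_{u(t)},\qquad\dot z=y,\qquad J=\int_0^1x^TQ(t)x\,dt,\tag{11}$$

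where $x=(y,z)\in R^q\times R^q$, $x(0)=0$, the $e_a$ are the unit vectors, and $Q$ is smooth and positive semidefinite.

**Lemma 2.2.** Let $W_1,\dots,W_P$ be infinite words with distinct first letters. Let $\pi:\{1,2,\dots\}\to\{1,\dots,P\}$ take every value infinitely often, and let $w_n$ consist of the first $n+1$ letters of $W_{\pi(n)}$. There is a linear-quadratic problem such that, for every $n\ge1$ and every word $\sigma$,

$$V(\sigma)\le J_n\iff\sigma\text{ contains }w_k\text{ for some }k\ge n.\tag{12}$$

*Proof.* Put $t_n=1-2^{-n-1}$ and $I_n=[t_n,t_{n+1}]$ for $n\ge0$, so that $I_0=[1/2,3/4]$. Let $\nu_i(n)=\min\{k\ge n:\pi(k)=i\}$. Choose a reference control $u^i$ on $[0,1)$ that follows $W_i$ with arcs of positive length. It is to have no switch on $[0,3/4]$ or at any $t_n$, and exactly $\nu_i(n)$ switches before $t_{n+1}$ for each $n\ge1$. Denote its trajectory by $x^i=(y^i,z^i)$, and let $X,Y,Z$ be the matrices with columns $x^i,y^i,z^i$.

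For $t\in[1/2,1]$, the entries of $z^i(t)$ are nonnegative and sum to $t^2/2\ge1/8$. The entries not indexed by the first letter of $W_i$ sum to at most $1/32$. Thus $Z(t)$ has a strictly diagonally dominant $P\times P$ submatrix, and both $Z(t)$ and $X(t)$ have full column rank. Let $\Pi(t)$ be the orthogonal projection whose kernel is the range of $X(t)$.

The switches of the references cut $I_n$ into finitely many closed pieces, on each of which $\Pi$ is smooth. Choose a smooth function $\omega_n$ that is positive inside these pieces, zero elsewhere, and flat at their endpoints. Then $\omega_n\Pi$ is smooth. Scale $\omega_n$ so that $\|\omega_n\Pi\|_{C^n}\le1$ and

$$G_n(u):=\int_0^1\omega_n\|\Pi x\|^2dt\le1$$

for all schedules. Set $Q=\sum_{n\ge0}c_n\omega_n\Pi$, where $c_0=c_1=1$ and the weights $0<c_{n+1}\le c_n/2$, $n\ge1$, will be chosen successively. Then $Q$ is smooth, positive semidefinite and of norm at most $1$. Write $J^{(n)}=\sum_{k\le n}c_kG_k$, so that

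$$J^{(n)}\le J\le J^{(n)}+2c_{n+1}.\tag{13}$$

These functionals extend to relaxed controls, in which $e_{u(t)}$ is replaced by a measurable probability vector $v(t)$. We claim that

$$J^{(n)}(v)=0\ \Longrightarrow\ v=\sum_i\theta_ie_{u^i}\ \text{ a.e. on }[t_0,t_{n+1}],\tag{14}$$

with a constant probability vector $\theta$. Indeed, $\Pi x=0$ on this interval by continuity, so $y=Y\theta(t)$ and $z=Z\theta(t)$. The function $\theta=(Z^TZ)^{-1}Z^Tz$ is continuously differentiable. Differentiating $z=Z\theta$ gives $Z\dot\theta=0$, so $\theta$ is constant. Differentiating $y=Y\theta$ gives the formula in (14). Finally, $\theta$ is a probability vector because the references use distinct modes on $I_0$.

Let $\delta_n$ be the infimum of $J^{(n)}$ over the schedules of all the words that contain no $w_k$ with $k\ge n$. Suppose that $\delta_n=0$. A minimizing sequence has a weak-star convergent subsequence, along which the trajectories converge uniformly. Its limit $v$ satisfies (14), with some $\theta_i>0$. On each of the $\nu_i(n)+1$ arcs of $u^i$ in $[t_0,t_{n+1}]$, all the late members of the subsequence must then use the mode of that arc for a positive time. Their words contain $w_{\nu_i(n)}$, which is a contradiction.

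Hence $\delta_n>0$, and we choose $c_{n+1}<\delta_n/2$. The schedule that follows $u^{\pi(n)}$ up to $t_{n+1}$, and does not switch afterwards, belongs to $w_n$ and has $J^{(n)}=0$. By (13),

$$J_n\le V(w_n)\le2c_{n+1}<\delta_n.\tag{15}$$

This proves the forward implication in (12). It also gives $J_n=V(w_n)$, since no other word with at most $n$ switching times contains a $w_k$ with $k\ge n$. The reverse implication follows from $V(\sigma)\le V(w_k)=J_k\le J_n$. □

Note that each weight $c_{n+1}$ may be taken as small as desired once the earlier ones are fixed.

Let $\rho_q$ be the supremum, over all problems with $q$ modes and all initial words, of the infimum of the overhead over all chains.

**Proposition 2.3.** We have $\rho_2=1$, $\rho_3=3/2$ and $\rho_4=2$. There is an absolute constant $C$ such that, for every $q\ge2$,

$$8-Cq^{-1/3}\le\rho_q\le\min\{q/2,\ 8(1-1/q)\}.\tag{16}$$

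Each of the lower bounds holds for all chains on a single linear-quadratic problem.

*Proof.* Proposition 2.1 gives $\rho_q\le q/2$. For the other upper bound, use Lemma 2.1(i) to include, for $j=0,1,\dots$ in turn, an optimal word with $2^j$ switching times. If $2^{j-1}<n\le2^j$, then

$$M(n)\le N(\sigma_0)+2\sum_{i\le j}\big(1+(1-1/q)(2^i+1)\big)\le8(1-1/q)n+O(\log n).$$

For the lower bounds we use Lemma 2.2. Define the *level* of a word as the largest $k$ such that it contains $w_k$, or $0$ if there is none. Levels do not decrease along a chain, and the level of $\sigma$ is at most $N(\sigma)$. By (12), $M(n)$ is the number of switching times of the first word of level at least $n$. In particular $M(n)\ge n$, which settles $q=2$.

Let $q\in\{3,4\}$. Take $W_1=0101\dots$, and take $W_2=2121\dots$ if $q=3$ and $W_2=2323\dots$ if $q=4$. Put $\pi(n)=1$ when $\lfloor\log_4n\rfloor$ is even, and $\pi(n)=2$ otherwise. Suppose that a chain satisfies $M(n)\le cn$ for all large $n$, with $c<q/2$.

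Let $K=4^j$ with $j$ large and odd. Let $\sigma$ be the first word of level at least $K$, and let $k-1$ be the level of its predecessor. Then $k\le K$, and $k$ tends to infinity with $K$. Therefore

$$K\le N(\sigma)=M(k)\le ck<2k\le2K.$$

It follows that the level of $\sigma$ lies in $[K,2K)$, where $\pi=2$, and that $k-1$ lies in $[K/4,K)$, where $\pi=1$. Thus $\sigma$ contains the first $k$ letters of $W_1$ and the first $k+1$ letters of $W_2$. For $q=4$ this takes $2k+1$ letters. For $q=3$ it takes at least $k/2$ zeros and $k+1$ other letters. In both cases $N(\sigma)\ge qk/2>ck$, a contradiction.

For the lower bound in (16) we may assume that $R=\lfloor q^{1/3}\rfloor\ge5$. Put $H=\lfloor(R-1)/4\rfloor$ and $\kappa=2^{1/R}$. Choose $R^2$ disjoint sets $B_i$ of $R$ modes each, let $W_i$ be $B_i$-cyclic, and let

$$\pi(n)\equiv\lfloor R\log_2n\rfloor\pmod{R^2}.$$

Then $\pi(n)\ne\pi(n')$ whenever $\kappa\le n'/n\le2^{R-1}$.

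Suppose that $M(n)\le cn$ for all large $n$, with $c\le8$. Let $k_0$ be a large level attained by the chain, and let $k_{i+1}$ be the level of the first word whose level is at least $\kappa k_i$. That word has at most $c\lceil\kappa k_i\rceil\le16k_i$ switching times, so $\kappa\le k_{i+1}/k_i\le16$. Hence $w_{k_0},\dots,w_{k_H}$ use disjoint sets of modes. The same word contains $w_{k_0},\dots,w_{k_{i+1}}$, and every insertion adds two switching times. With $s_i=k_0+\dots+k_i$, Lemma 2.1(ii) gives

$$2(1-1/R)\,s_{i+1}\le c\kappa k_i+O(1),\qquad0\le i<H,$$

where the error term is bounded independently of $k_0$.

Fix $b>c\kappa/(2-2/R)$. For large $k_0$ we obtain $s_{i+1}\le bk_i$ for $0\le i<H$. The ratios $\gamma_i=s_i/s_{i-1}$ then satisfy

$$\gamma_1\le b,\qquad\gamma_{i+1}\le b(1-1/\gamma_i)\le(b/4)\gamma_i.$$

Thus $1<\gamma_H\le4(b/4)^H$. Letting $b$ decrease to $c\kappa/(2-2/R)$, we conclude that

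$$c\ge8(1-1/R)\,2^{-1/R-2/H}=8-O(1/R).$$

This proves (16). □

Part of the loss can occur at every $n$, rather than only along a subsequence. Take $P=1$ in Lemma 2.2, with $W_1$ an $A$-cyclic word. Lemma 2.1(ii) then gives $M(n)\ge2(1-1/q)n-O(1)$ for every chain and all $n$.

The lower bounds of Proposition 2.3 also hold if progress is measured by the optimality function (3). Define

$$D(u)=\max_{t,a,b}\big|p(t)^T\big(f_a(x(t))-f_b(x(t))\big)\big|.$$

In the problems of Lemma 2.2, the costate of $(y,z)$ solves a fixed linear equation with zero terminal value and forcing term $-2Qx$, and $\|Qx\|^2\le x^TQx$. Also, convexity gives $0=\inf J\ge J(u)+\Theta(u)$. Therefore

$$J(u)\le|\Theta(u)|\le D(u)\le C_0\sqrt{J(u)},\tag{17}$$

with $C_0$ independent of the weights. Choose the weights so that $C_0\sqrt{2c_{n+1}}<\delta_n$ as well. By (15) and (17), no word of level less than $n$ can then make $|\Theta|$ as small as it is at an optimal schedule with $n$ switching times.

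Finally, we show that global optimization of the switching times cannot be replaced by descent in these guarantees. Let $u_0,u_1,\dots$ be all the iterates of an algorithm, inner iterates included, and let $u_l$ be represented with $N_l$ switching times. Their words need not be nested. Call the sequence a *short-step descent* if $J(u_l)$ is nonincreasing and, for some constant $C$ and all $l$,

$$\operatorname{meas}\{t:u_{l+1}(t)\ne u_l(t)\}\le T/16+C(N_l+1)D(u_l).\tag{18}$$

Inserting or removing modes of zero duration does not change the schedule, and so is unrestricted. A projected-gradient step of size at most $C$ satisfies (18), since each partial derivative of $J$ is at most $D$ in magnitude and projection is nonexpansive. The Armijo step along the descent curve of (Axelsson *et al.*, 2005) also satisfies (18), since it alters the schedule on an interval of length $O(|\Theta|)$. Continuous descent paths qualify once they are sampled finely.

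**Proposition 2.4.** For every function $F$ from the positive integers to themselves, there is a two-mode linear-quadratic problem with the following property. For every short-step descent there are infinitely many $n$ for which it fails to reach a cost of at most $J_n$ using only iterates with at most $F(n)$ switching times.

*Proof.* We may assume that $F$ is nondecreasing and that $F(n)\ge n$. Set $n_1=1$ and $n_{j+1}=F(n_j)+1$. Use the construction of Lemma 2.2 with $W_1=0101\dots$ and $W_2=1010\dots$. On $[n_j,n_{j+1})$, let $\pi=1$ for odd $j$ and $\pi=2$ for even $j$.

Let $\vartheta_j(u)$ be the fraction of $I_0$ on which $u$ agrees with $u^{\pi(n_j)}$, so that $\vartheta_{j+1}=1-\vartheta_j$. Let $U_k$ be the set of schedules with at most $k$ switching times, which is compact in $L^1$.

By (14), an ordinary schedule with $J^{(n_j)}=0$ coincides with one of the two references on $[t_0,t_{n_j+1}]$. Hence it either has $\vartheta_j=1$, or has $\vartheta_j=0$ and at least $n_{j+1}>F(n_j)$ switches. It follows that $J^{(n_j)}$ has a positive minimum on the compact set

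$$K_j=\{u\in U_{F(n_j)}:\vartheta_j\le\tfrac34\}\ \cup\ \{u\in U_{F(n_{j+1})}:\tfrac14\le\vartheta_j\le\tfrac34\}.$$

By (13) and (15), we can choose $c_{n_j+1}$ so small that

$$J>J_{n_j}\ \text{ on }K_j,\qquad\big(F(n_{j+1})+1\big)\sqrt{J_{n_j}}\le1/j.\tag{19}$$

Suppose that a short-step descent violates the conclusion. Then, for all large $j$, there is a first index $l_j$ with $J(u_{l_j})\le J_{n_j}$, and $N_l\le F(n_j)$ for all $l\le l_j$. By (19),

$$\vartheta_j(u_{l_j})>3/4,\qquad\vartheta_j(u_{l_{j+1}})=1-\vartheta_{j+1}(u_{l_{j+1}})<1/4.$$

The iterates from $l_j$ to $l_{j+1}$ lie in $U_{F(n_{j+1})}$ and have cost at most $J_{n_j}$, so none of them has $\vartheta_j\in[1/4,3/4]$. One of these steps therefore changes the schedule on more than half of $I_0$, that is, on a set of measure greater than $1/8$. But (17), (18) and (19) bound this measure by $1/16+CC_0/j$, a contradiction for large $j$. □

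## 3. EXAMPLES

The first example shows that the rule based on Eq. (3) has no finite overhead, even when the switching times are optimized globally. Consider the scalar system with

$$f_0=-1,\qquad f_1=1,\qquad f_2=0,\qquad x_0=0,\qquad L=x^2,$$

and start from $\sigma_0=01$. Mode $2$ alone has cost $0$, so $J_n=0$ for all $n$. Whenever the rule makes an insertion, $p(\tau)\ne0$, and $p(\tau)f_g$ is then minimized only by $g=0$ or $g=1$. Thus mode $2$ is never inserted, $V(\sigma_m)>0$ for all $m$, and $M(n)=\infty$. Both versions of Algorithm 2.1 include mode $2$ within two insertions.

The second example uses the dynamics from the numerical experiment in (Axelsson *et al.*, 2005). These are $\dot x=A_ax$ on $[0,1]$, where, in our numbering,

$$\begin{aligned}A_0&=\operatorname{diag}(-1.2,\ 0.5,\ 0.5),\\ A_1&=\operatorname{diag}(0.5,\ -1.1,\ 0.5),\\ A_2&=\operatorname{diag}(0.5,\ 0.5,\ -1).\end{aligned}$$

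We take $x_0=(1,1,1)$ and choose our own cost. Let $y(t)$ be the vector of times spent in the three modes. The componentwise logarithm of $x$ equals $\Lambda y$, where the columns of $\Lambda$ are the three diagonals. Since $\det\Lambda=-0.245\ne0$, both $y$ and $t=\sum_ay_a$ are smooth functions of $x$ on the positive orthant.

Take the two references used for $q=3$ in Proposition 2.3, and set

$$L=\sum_{n\ge0}c_n\omega_n(t)\,\|y-y^1(t)\|^2\,\|y-y^2(t)\|^2.$$

Multiply this by a smooth cutoff that has compact support in the positive orthant and equals $1$ near the reachable set. Scale each $\omega_n$ so that the corresponding term, without its weight $c_n$, has $C^n$ norm at most $1$.

Only the first reference uses mode $0$, so $y^1(t)\ne y^2(t)$ for $t>0$. A relaxed trajectory with $J^{(n)}=0$ must therefore follow a single reference on $[t_0,t_{n+1}]$. This gives (14), and the rest of the proofs of Lemma 2.2 and Proposition 2.3 applies unchanged. For these three matrices and this cost, every chain has overhead at least $3/2$, and the randomized version of Algorithm 2.1 attains $3/2$ almost surely.

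## 4. CONCLUSIONS

With global timing optimization, the best worst-case overhead of a simulation-based insertion rule is $q-1$, or $q/2$ with randomization. Complete knowledge of the problem does not improve on $q/2$ for up to four modes, and it leaves an overhead approaching $8$ as the number of modes grows. With short-step descent, no comparison with the best schedule of a given length is possible in general, even when the relaxed problem is convex.

These are worst-case statements about the dimension of the timing problem. The lower bounds use specially designed costs with rapidly decreasing weights, and the upper bounds do not address the work required for global timing optimization. The exact value of $\rho_q$ for $q\ge5$ remains open.
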